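\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\R^{3\times 3}_{\mathrm{Sym}}}
\newcommand{\Spos}{\mathcal{S}^{3\times 3}_{+}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bfseries Lower semicontinuity without growth conditions and variational convergence of symmetric polyconvex neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
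\maketitle

\begin{abstract}
Symmetric polyconvex neural networks (SPCNNs) approximate every symmetric polyconvex energy on compact sets of strains. We ask whether they also approximate the solutions of boundary value problems. The classical theory does not apply, because a nonconvex SPCNN grows at most linearly along uniaxial strains and quadratically along some shear. We prove that in three dimensions nonnegative symmetric polyconvex integrals are lower semicontinuous, jointly in the density and the displacement, along $H^1$-displacements that converge strongly in $L^2$ or weakly$^*$ in $BD$. No growth or coercivity condition is needed. Both statements are false for ordinary polyconvexity. Both are optimal: for a network with one neuron, convergence in $L^{2,\infty}$ together with a strain bound in $L^{1,\infty}$ is insufficient. As an application, if SPCNNs with a common linear lower bound converge pointwise to an energy of $p$-growth, then minimal energies and almost minimizers converge, for body forces of arbitrary size.
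\end{abstract}

\section{Introduction}

In small-strain elasticity, a stored energy $F$ is used by minimizing $\int_\Omega F(\eps(u))\dd x$ under loads and boundary conditions. Symmetric polyconvexity, the small-strain counterpart of Ball's condition \cite{Ball}, guarantees a minimizer when it is combined with suitable growth conditions. Boussaid, Kreisbeck and Schl\"omerkemper \cite{BKS} characterized it by convexity in $(\eps,\cof\eps)$ and monotonicity in the cofactor. On this basis, Gammer \cite{Gam} introduced SPCNNs and proved that they approximate all symmetric polyconvex energies locally uniformly.

Such a theorem gives no information on large strains, and a minimizing sequence is free to use them. In fact, the networks with maximum or LogSumExp activation never satisfy the usual growth conditions, since they grow at most linearly in uniaxial tension. One therefore has to ask whether an accurately fitted network can lower its energy by cracking, or collapse under a load that the true material carries.

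Our main result is a lower semicontinuity theorem that needs no growth condition (Thm.~\ref{thm:lsc}). It applies to every pointwise convergent sequence of nonnegative symmetric polyconvex densities, provided that the displacements converge in $L^2$, or that they converge in $L^1$ with strains bounded in $L^1$. For comparison, polyconvex integrals in three dimensions require in general a bound on the full gradient in $L^2$. An explicit example shows that neither of our two conditions can be relaxed to the corresponding weak Lebesgue space. We then answer the question above (Thm.~\ref{thm:bvp}). If the networks share a linear lower bound, of arbitrarily small slope, neither cracks nor collapse survive in the limit, and the boundary value problems converge.

The reason is the monotonicity in the cofactor, the same property that complicates the architecture in \cite{Gam}. After multiplication by a weight $1/h$, the integral of $-\cof\eps(u)$ becomes a square plus a term that contains no derivative of $u$ and only the second derivatives of $h$. For concave $h$ this term has a good sign. For piecewise affine $h$ it is carried by planes, which we can choose.

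Section 2 collects the tools and discusses earlier work. Section 3 derives the weighted identity, the lower semicontinuity theorem, and its optimality. Section 4 treats boundary value problems.

\section{Preliminaries}

We write $\eps(u)=\frac12(\nabla u+\nabla u^T)$, $\omega(u)=\frac12\curl u$ and $a\odot b=\frac12(a\otimes b+b\otimes a)$. The cone of positive semidefinite matrices in $\Sym$ is $\Spos$. We use the closed cubes $Q_r(x)=x+[-r,r]^3$, $Q_r=Q_r(0)$, $Q=Q_1$, and the rescaling $u^{x,r}(y)=u(x+ry)/r$. Function spaces on a cube refer to its interior. The set $\Omega\subset\R^3$ is open and bounded. Subsequences are not relabeled.

\subsection{Symmetric polyconvexity and supporting functions}

A function $F\colon\Sym\to\R$ is symmetric polyconvex if $A\mapsto F(\frac12(A+A^T))$ is polyconvex.

\begin{Theorem}[{\cite[Thm.~5.1]{BKS}}]\label{thm:BKS}
$F$ is symmetric polyconvex if and only if $F(\eps)=G(\eps,\cof\eps)$ for a convex $G\colon\Sym\times\Sym\to\R$ whose subgradients with respect to the second variable are negative semidefinite.
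\end{Theorem}

An SPCNN builds such a $G$, its lifted output, from affine functions with negative semidefinite cofactor weights. It uses nonnegative linear combinations and convex non-decreasing activations of two variables. With maximum activation, every symmetric polyconvex function is a locally uniform limit of SPCNNs \cite[Sec.~3.3]{Gam}.

We call a function \emph{elementary} if it has the form
$$L(\eps)=\alpha:\eps-\beta:\cof\eps+\gamma,\qquad \alpha\in\Sym,\ \beta\in\Spos,\ \gamma\in\R .$$
The letters $\alpha,\beta,\gamma$ always denote these coefficients and carry the same index as $L$. We will use
\begin{align}
L(\eps_0+\xi)&=L(\eps_0)+DL(\eps_0):\xi-\beta:\cof\xi,\label{eq:taylor}\\
\cof(a\odot b)&=-\tfrac14(a\times b)\otimes(a\times b).\label{eq:cof}
\end{align}
An elementary function $L$ \emph{supports} $F$ at $\eps_0$ if $L\le F$ and $L(\eps_0)=F(\eps_0)$.

\begin{Lemma}\label{lem:support}
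\begin{enumerate}
\item[(i)] A symmetric polyconvex $F$ has a supporting function at every $\eps_0$. Its coefficients are bounded in terms of $\eps_0$ and the values of $F$ at $\eps_0$ and $\eps_0\pm2e_i\odot e_k$, $1\le i,k\le3$.
\item[(ii)] A pointwise bounded sequence of symmetric polyconvex functions is locally equi-Lipschitz.
\end{enumerate}
\end{Lemma}
\begin{proof}
A subgradient of $G$ at $(\eps_0,\cof\eps_0)$ yields $L$. By \eqref{eq:taylor} and \eqref{eq:cof},
$$\pm2DL(\eps_0)_{ik}+\beta(e_i\times e_k)\cdot(e_i\times e_k)\le F(\eps_0\pm2e_i\odot e_k)-F(\eps_0).$$
This bounds $DL(\eps_0)$ and the diagonal of $\beta\in\Spos$, and hence all coefficients. The same two formulas show that $F$ is separately convex in the basis $e_i\odot e_k$, $i\le k$. It is thus bounded above on a box by its values at the vertices, and it is bounded below by a supporting function. Locally uniformly bounded separately convex functions are locally equi-Lipschitz \cite[Ch.~2]{Dac}.
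\end{proof}

\subsection{Earlier work on semicontinuity below the growth exponent}

For nonnegative convex integrands, Serrin \cite{Ser} proved lower semicontinuity under $L^1_{\mathrm{loc}}$-convergence, with no bound on the gradients. For polyconvex integrands this remains true if the integrand controls all minors \cite{AD}, but not in general. For example, the identity is a limit in every $L^q(\Omega)$, $q<\infty$, of Lipschitz maps that take values in a curve, and these have $\cof\nabla u=0$.

Without coercivity, nonnegative polyconvex integrals of maps in $W^{1,n}(\Omega,\R^n)$, $\Omega\subset\R^n$, are lower semicontinuous along sequences converging weakly in $W^{1,p}$ for $p>n-1$ \cite{DM} and for $p=n-1$ \cite{CD,DS}. Mal\'y \cite{Mal} showed that this fails for $p<n-1$, that is, for $p<2$ in three dimensions. For quasiconvex integrands with growth exponents $p$ from below and $q$ from above, the theory of \cite{FMa,GK} requires $q<np/(n-1)$. For $p=1$ and $n=3$ this means $q<3/2$. The results on symmetrized gradients that we know concern linear growth \cite{Rin}, the growth of Hencky plasticity \cite{KR}, or $p$-growth with strains bounded in $L^p$ \cite{Ebo}.

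We borrow the blow-up method from Fonseca and M\"uller \cite{FMu}, and the idea of cutting off along well-chosen hypersurfaces from the theory of $(p,q)$-growth \cite{FMa}. For gradient fields, identity \eqref{eq:pointwise} below is the known very weak form of the Hessian determinant \cite{Iwa}. The unweighted case of \eqref{eq:weighted} is the computation in \cite[Ex.~2.4]{BKS}. Weighted integrals of $\det\nabla u$ are compared with the Dirichlet energy in \cite{BKV}. We have not found the weighted identity for strains, or its use with piecewise affine reciprocal weights, in the literature.

\subsection{Functions of bounded deformation}

A field $u\in L^1(\Omega,\R^3)$ belongs to $BD(\Omega)$ if its distributional strain $Eu$ is a finite measure. We write $Eu=\eps(u)\dd x+E^su$ for its Lebesgue decomposition. The following facts are standard \cite{Tem,ACD,AFP}.
\begin{enumerate}
\item[(B1)] On a cube or a ball, bounded subsets of $BD$ are precompact in $L^1$, and the $L^1$-distance of $u$ from the infinitesimal rigid motions is at most a constant times the mass of $Eu$.
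\item[(B2)] $|Eu|$ vanishes on $\mathcal H^2$-null sets. Hence every finite measure $\lambda$ satisfies $\lambda(Q_r(x))=o(r)$ for $|Eu|$-a.e.\ $x$, since the exceptional set is $\sigma$-finite for $\mathcal H^1$.
\item[(B3)] In the plane, $BD$ embeds into $L^2$. Applying this to the tangential components on each slice, first for mollified fields, gives
\begin{equation}\label{eq:slices}
\int_I\|e_3\times u\|_{L^2(S\times\{t\})}\dd t\le C|Eu|(S\times I)+C\rho^{-1}\|u\|_{L^1(S\times I)}
\end{equation}
for an open square $S$ of side $\rho$ and an open interval $I$. The same holds for the other axes.
\end{enumerate}
We also note a doubling property of finite measures, which follows by iterating the opposite inequality.
\begin{enumerate}
\item[(B4)] If $\liminf_{r\to0}r^{-3}\lambda(Q_r(x))>0$, then $\lambda(Q_r(x))\le9\lambda(Q_{r/2}(x))$ for arbitrarily small $r$.
\end{enumerate}

\section{Lower semicontinuity without growth conditions}

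\subsection{An obstruction to the classical theory}

\begin{Proposition}
An SPCNN $\mathcal F$ with Lipschitz activations satisfies $|\mathcal F(t\,a\otimes a)|\le C(1+|t|)$ for all unit vectors $a$. If it is not convex, there are $a,b$ such that $\mathcal F(t\,a\odot b)$ grows quadratically in $t$.
\end{Proposition}
\begin{proof}
The lifted output is Lipschitz, so $|\mathcal F(\eps)|\le C(1+|\eps|+|\cof\eps|)$, and $\cof(a\otimes a)=0$. If $\mathcal F$ is not convex, one of its supporting functions has $\beta\neq0$. Choose $a,b$ with $\beta(a\times b)\ne0$ and use \eqref{eq:cof}.
\end{proof}

Thus a nonconvex network has at best the growth exponents $p=1$ and $q=2$, which lie outside the ranges of Section 2.2.

\subsection{A weighted identity for the cofactor}

\begin{Lemma}\label{lem:identity}
Let $v$ be a smooth vector field, $\nu\in\R^3$, $w=\nu\times v$ and $\omega=\omega(v)$. Then
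\begin{equation}\label{eq:pointwise}
-\nu\cdot\cof\eps(v)\,\nu=(\nu\cdot\omega)^2+2\dv\bigl((\nu\cdot\omega)w\bigr)+\tfrac12\dv\dv(w\otimes w).
\end{equation}
If $v\in H^1_0(\Omega,\R^3)$ and $h\in C^2(\overline\Omega)$ is positive, then
\begin{equation}\label{eq:weighted}
-\int_\Omega\frac{\nu\cdot\cof\eps(v)\,\nu}{h}\dd x=\int_\Omega\frac1h\Bigl(\nu\cdot\omega+\frac{w\cdot\nabla h}{h}\Bigr)^2-\frac{w\cdot D^2h\,w}{2h^2}\dd x .
\end{equation}
\end{Lemma}
\begin{proof}
By rotation and homogeneity we may take $\nu=e_3$. Then $w=(-v_2,v_1,0)$ and $\dv w=-2\omega_3$. The Jacobian $J=\partial_1v_1\partial_2v_2-\partial_2v_1\partial_1v_2$ equals $(\cof\eps(v))_{33}+\omega_3^2$, and
$$2J=\dv\bigl(w\dv w-(w\cdot\nabla)w\bigr),\qquad \dv\dv(w\otimes w)=\dv\bigl(w\dv w+(w\cdot\nabla)w\bigr).$$
Adding these two equations gives \eqref{eq:pointwise}. For $v\in C_c^\infty$, multiply by $1/h$, integrate by parts, and use $D^2(1/h)=2h^{-3}\nabla h\otimes\nabla h-h^{-2}D^2h$ to complete the square. The general case follows by density.
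\end{proof}

To localize this identity, we measure a field $v$ on $Q$ by its tangential components on coordinate planes:
$$m_i(t)=\|e_i\times v\|_{L^2(Q\cap\{x_i=t\})},\qquad N(v)=\|v\|_{L^1(Q)}^{1/2}+\sum_{i=1}^3\int_{-1}^1m_i(t)^{1/2}\dd t .$$
The functional $N$ is subadditive. By H\"older's inequality and \eqref{eq:slices},
\begin{equation}\label{eq:N}
N(v)^2\le C\|v\|_{L^2(Q)},\qquad N(v)^2\le C\bigl(|Ev|(Q)+\|v\|_{L^1(Q)}\bigr).
\end{equation}

\begin{Lemma}[Adapted cut-off]\label{lem:cutoff}
For $0<\delta<1$ there is $C=C(\delta)$ with the following property. For every $v\in H^1(Q,\R^3)$ there is a $C$-Lipschitz function $\psi\colon Q\to[0,1]$ with $\psi=1$ on $Q_{1-\delta}$ and $\psi=0$ on $\partial Q$ such that, for all $\beta\in\Spos$,
$$-\int_Q\psi\,\beta:\cof\eps(v)\dd x\ \ge\ \int_{Q_{1-\delta}}\beta\omega(v)\cdot\omega(v)\dd x-C|\beta|N(v)^4 .$$
\end{Lemma}
\begin{proof}
By density, \eqref{eq:N} and the Arzel\`a--Ascoli theorem, we may assume that $v$ is smooth on $Q$. For $i=1,2,3$ and $l\ge0$ choose $t_{i,l}\in[1-\delta4^{-l},\,1-\frac12\delta4^{-l}]$ with
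$$m_i(t_{i,l})^{1/2}+m_i(-t_{i,l})^{1/2}\le2\delta^{-1}4^lN(v).$$
Let $h_i$ be the even function on $(-1,1)$ that vanishes on $[0,t_{i,0}]$, equals $4^{6l}-1$ at $t_{i,l}$, and is affine between these points. Set
$$h(x)=1+h_1(x_1)+h_2(x_2)+h_3(x_3),\qquad\psi=1/h .$$
For $t_{i,l}\le|x_i|\le t_{i,l+1}$ we have $h\ge4^{6l}$ and $|h_i'|\le C4^{7l}$. Hence $|\nabla h|\le Ch^{7/6}$. It follows that $\psi$ is $C$-Lipschitz, that $h^{-3}|\nabla h|^2$ is bounded, and that $\psi$ and $\nabla\psi$ tend to zero at $\partial Q$.

By the spectral theorem it suffices to treat $\beta=\nu\otimes\nu$ with $|\nu|=1$. The measure $D^2h=\sum_ih_i''\,e_i\otimes e_i$ is carried by the planes $x_i=\pm t_{i,l}$, and $w=\nu\times v$ satisfies $|w_i|\le|e_i\times v|$. Therefore
$$\int_Q\frac{|w\cdot D^2h\,w|}{h^2}\le C\sum_{i,l}4^{7l-12l}\bigl(m_i(t_{i,l})^2+m_i(-t_{i,l})^2\bigr)\le C\sum_l4^{-l}N(v)^4 .$$
Now multiply \eqref{eq:pointwise} by $\psi$ and integrate by parts on cubes exhausting $Q$. Each boundary term contains $\psi$ or $\nabla\psi$ and disappears in the limit, so \eqref{eq:weighted} holds on $Q$. The square in \eqref{eq:weighted} equals $(\nu\cdot\omega)^2$ on $Q_{1-\delta}$, where $h=1$, and we discard it elsewhere.
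\end{proof}

\subsection{Lower semicontinuity and its optimality}

The planar embedding in (B3) is not compact, so weak$^*$ convergence in $BD$ does not imply convergence with respect to $N$. As in concentration-compactness \cite{Lio}, the loss is caused by atoms on the slices. The next lemma shows that they are invisible on small cubes around typical points: few slices contain a large atom, and small atoms contribute little to the $L^2$-norm.

\begin{Lemma}\label{lem:atoms}
Let $v_j$ be bounded in $BD(\Omega)$ with $v_j\to0$ in $L^1$. Let $\lambda$ be a finite measure on $\Omega$ that dominates the Lebesgue measure and all weak$^*$ limit points of $|Ev_j|$, and put $\theta(x,r)=r^{-3}\lambda(Q_r(x))$. Then there is a subsequence such that
$$\lim_{r\to0}\ \limsup_{j\to\infty}\ N\bigl(v_j^{x,r}/\theta(x,r)\bigr)=0$$
for $\lambda$-a.e.\ $x$ at which $\lambda(Q_r(x))=o(r)$.
\end{Lemma}
\begin{proof}
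The $L^1$-term in $N$ vanishes as $j\to\infty$. By symmetry it suffices to treat the term with $i=3$.

For $\rho=1/n$, $n\in\mathbb N$, tile $\R^3$ by cubes of side $\rho$ and keep those contained in $\Omega$. For $y$ in such a cube, let $s_{j,\rho}(y)$ be the $L^2$-norm of $e_3\times v_j$ on the horizontal section of that cube through $y$. Let $\Lambda_{j,\rho}$ be the image of the measure $\rho^{-2}s_{j,\rho}(y)\dd y$ under the map $y\mapsto(y,s_{j,\rho}(y))\in\Omega\times[0,\infty]$. By \eqref{eq:slices}, we can pass to weak$^*$ limits along subsequences, first as $j\to\infty$ for all $\rho$ and then as $\rho\to0$. The limit $\Lambda$ has first marginal at most $C\lambda$, again by \eqref{eq:slices}.

For $\eta>0$ put $\Phi_\eta(s)=\min\{1,\eta/s\}$ on $(0,\infty]$ and $\Phi_\eta(0)=0$, and define
$$\sigma_\eta(A)=\int_{A\times[0,\infty]}\Phi_\eta(s)\dd\Lambda(y,s).$$
The measures $\sigma_\eta\le C\lambda$ decrease to zero as $\eta\downarrow0$, and so do their densities with respect to $\lambda$. By the Besicovitch differentiation theorem, $\lambda$-a.e.\ $x$ satisfies
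\begin{equation}\label{eq:sigma}
\lim_{\eta\to0}\ \limsup_{r\to0}\ \frac{\sigma_\eta(Q_r(x))}{\lambda(Q_r(x))}=0 .
\end{equation}

Fix such an $x$ with $\lambda(Q_r(x))=o(r)$, and take $r$ so small that $a:=\lambda(Q_r(x))/r\le\eta$. Let $M_j(t)$ be the function $m_3(t)$ of the field $v_j^{x,r}/\theta(x,r)$. Let $s$ run through the values of $s_{j,\rho}$ on the horizontal squares of side $\rho$ that meet $Q_r(x)$ at height $x_3+rt$. For small $\rho$ we have $M_j(t)^2\le\sum_s(s/a)^2$, and therefore
$$M_j(t)\le\frac1a\sum_ss,\qquad\min\{1,M_j(t)^2\}\le\frac1a\sum_ss\,\phi(s),\qquad\phi(s):=\min\Bigl\{\frac sa,\frac as\Bigr\}.$$
The function $\phi$ is continuous on $[0,\infty]$, and $\phi\le\Phi_\eta$. We integrate in $t$, let $j\to\infty$, and then let $\rho\to0$. Since $ar=\lambda(Q_r(x))$, this gives
$$\limsup_j\int_{-1}^1M_j\dd t\le C,\qquad\limsup_j\int_{-1}^1\min\{1,M_j^2\}\dd t\le\frac{\sigma_\eta(Q_r(x))}{\lambda(Q_r(x))}.$$
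For every $\kappa>0$ there is $C_\kappa$ with $M^{1/2}\le\kappa(1+M)+C_\kappa\min\{1,M^2\}$ for all $M\ge0$. The claim now follows from \eqref{eq:sigma}.
\end{proof}

\begin{Theorem}[Lower semicontinuity]\label{thm:lsc}
Let $F_j\ge0$ be symmetric polyconvex with $F_j\to F$ pointwise. Let $u_j\in H^1_{\mathrm{loc}}(\Omega,\R^3)$ and $u\in BD(\Omega)$, and assume one of the following:
\begin{enumerate}
\item[(a)] $u_j\to u$ in $L^2_{\mathrm{loc}}$;
\item[(b)] $u_j\to u$ in $L^1$ and $\sup_j\|\eps(u_j)\|_{L^1}<\infty$.
\end{enumerate}
Then
$$\int_\Omega F(\eps(u))\dd x\le\liminf_{j\to\infty}\int_\Omega F_j(\eps(u_j))\dd x .$$
\end{Theorem}
\begin{proof}
We may assume that the right-hand side is a finite limit and that $F_j(\eps(u_j))\dd x$ converges weakly$^*$ to a measure $\mu$. Along a subsequence, Lebesgue-a.e.\ $x$ satisfies
\begin{equation}\label{eq:small}
\lim_{r\to0}\limsup_{j\to\infty}N\bigl((u_j-u)^{x,r}\bigr)=0 .
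\end{equation}
In case (a) this follows from \eqref{eq:N}. In case (b) it follows from Lemma~\ref{lem:atoms}, because $\theta(x,r)$ has a finite limit for a.e.\ $x$.

Fix $x$ such that \eqref{eq:small} holds, $\mu$ has a finite density at $x$, and $|Eu-\eps_0\dd y|(Q_r(x))=o(r^3)$ with $\eps_0=\eps(u)(x)$. By (B1) and \eqref{eq:N} there are affine maps $A_r$ with $\eps(A_r)=\eps_0$ and $N(u^{x,r}-A_r)\to0$. Thus $v=u_j^{x,r}-A_r$ satisfies $\lim_r\limsup_jN(v)=0$.

Let $L_j$ support $F_j$ at $\eps_0$. Its coefficients are bounded by Lemma~\ref{lem:support}. Let $\psi$ be the cut-off of Lemma~\ref{lem:cutoff} for $v$. As $F_j\ge0$, we have $F_j\ge\psi F_j\ge\psi L_j$. We expand by \eqref{eq:taylor} and integrate the linear term by parts:
\begin{align*}
r^{-3}\int_{Q_r(x)}F_j(\eps(u_j))\dd y&\ge\int_Q\psi\,L_j(\eps_0+\eps(v))\dd y\\
&\ge|Q_{1-\delta}|\,F_j(\eps_0)-CN(v)^2-CN(v)^4 .
\end{align*}
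Here $C$ does not depend on $j$ or $r$. Letting $j\to\infty$, $r\to0$ and $\delta\to0$, in this order, gives $\frac{\mathrm d\mu}{\mathrm dx}(x)\ge F(\eps_0)$. Integration over $\Omega$ finishes the proof.
\end{proof}

The same theorem holds in two dimensions, as one sees by regarding planar fields as plane strains on $\Omega\times(0,1)$. In three dimensions, one example shows that both (a) and (b) are optimal. It uses thin tubes of small capacity, a device familiar from \cite{CM,Mal}.

\begin{Example}\label{ex:sharp}
Let $\Omega=(0,1)^3$ and $u(x)=(0,0,e^{x_3})$. Consider the SPCNN with one neuron
$$F=\max\{0,1-P\},\qquad P(\eps)=(\cof\eps)_{11}+(\cof\eps)_{22}=\eps_{33}(\eps_{11}+\eps_{22})-\eps_{13}^2-\eps_{23}^2 .$$
We construct Lipschitz fields $u_j$ with $u_j\to u$ in $L^{2,\infty}$ and $\eps(u_j)$ bounded in $L^{1,\infty}$ such that
$$\lim_{j\to\infty}\int_\Omega F(\eps(u_j))\dd x=1-\frac\pi4<1=\int_\Omega F(\eps(u))\dd x .$$
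In particular, convergence in $L^q$ for all $q<2$ does not suffice.

Let $\rho=1/(2j)$ and determine $s_0\in(0,1)$ by $\rho^2\int_{s_0}^1(1-s^2)s^{-1}\dd s=1$. Put
$$\phi(s)=\begin{cases}(1-s_0^2)s^2/s_0^2,&0\le s\le s_0,\\ 1-s^2,&s_0\le s\le1,\end{cases}\qquad b(s)=\rho^2\int_{s_0}^s\frac{\phi(\sigma)}\sigma\dd\sigma .$$
Then $b(1)=1$, $|b|\le1$ and $0\le1-b(s)\le\rho^2\log(1/s)$. Place $j^2$ vertical cylinders of radius $\rho$ with disjoint interiors in $\Omega$. Outside the cylinders let $u_j=u$. Inside, let $\rho s$ be the distance from the axis and $e_r$ the radial unit vector, and set
$$u_j=e^{x_3}\Bigl(-\frac{\rho\,\phi(s)}s\,e_r+b(s)\,e_3\Bigr).$$
This field is Lipschitz. In the cylinders its strain satisfies
$$\eps_{13}=\eps_{23}=0,\qquad\eps_{33}=e^{x_3}b(s),\qquad\eps_{11}+\eps_{22}=-e^{x_3}\phi'(s)/s .$$
Both $b$ and $-\phi'$ are nonpositive for $s<s_0$ and nonnegative for $s>s_0$. Hence $P\ge0$ everywhere, and $P=2e^{2x_3}b(s)$ for $s>s_0$. So $F(\eps(u_j))\le1$ in the cylinders, and it vanishes where $s\ge\exp(-1/(2\rho^2))$. Outside the cylinders $P=0$. This gives the stated limit. Finally, $|u_j-u|\le C\rho/s$ and $|\eps(u_j)|\le C/s^2$ in the cylinders, and the set $\{s<\sigma\}$ has volume $\pi\sigma^2/4$. The two weak-type statements follow.
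\end{Example}

\section{Application to boundary value problems for SPCNNs}

Theorem~\ref{thm:lsc} leaves two dangers. The energy could be driven to $-\infty$ by the load, and the limit displacement could have a singular strain, which the theorem does not penalize. We exclude them in turn. In this section $B$ is an open ball, and the target energy satisfies
\begin{equation}\label{eq:growth}
c_0|\eps|^p-C_0\le F(\eps)\le C_0(1+|\eps|^p)\qquad\text{for some }1<p<\infty,\ c_0,C_0>0 .
\end{equation}

\subsection{Bounds under arbitrary loads}

By \eqref{eq:weighted} and the spectral theorem, all $v\in H^1_0(B,\R^3)$ and $\beta\in\Spos$ satisfy
\begin{equation}\label{eq:concave}
-\int_B\beta:\cof\eps(v)\dd x=\int_B\beta\omega(v)\cdot\omega(v)\dd x,\qquad-\int_B\psi\,\beta:\cof\eps(v)\dd x\ge0 ,
\end{equation}
where $\psi$ is any smooth positive function on $\overline B$ such that $1/\psi$ is concave.

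\begin{Lemma}\label{lem:load}
Let $F_j\ge c|\eps|$ be symmetric polyconvex, with $c>0$, and let $F_j\to F$ pointwise with \eqref{eq:growth}. If $u_j\in H^1_0(B,\R^3)$ and
$$\int_BF_j(\eps(u_j))\dd x\le K(1+\|u_j\|_{L^1})$$
for some constant $K$, then $u_j$ is bounded in $L^1$.
\end{Lemma}
\begin{proof}
Suppose that $T_j=\|u_j\|_{L^1}\to\infty$ along a subsequence. The fields $w_j=u_j/T_j$ are bounded in $BD(B)$, so we may assume $w_j\to w\ne0$ in $L^1$. Since the Laplace transform is injective, there is $\zeta\in\R^3\setminus\{0\}$ with
$$a:=-\int_Be^{\zeta\cdot x}w\dd x\ne0 .$$
Put $\xi=a\odot\zeta\neq0$, $\kappa=\sup_Be^{\zeta\cdot x}$ and $\psi=\kappa+e^{\zeta\cdot x}$. Then $1/\psi$ is concave on $B$, and integration by parts gives
$$\int_B\psi\,\eps(w_j)\dd x\to\xi,\qquad\int_B\psi\,\omega(w_j)\dd x\to\tfrac12\,\zeta\times a .$$
Fix $t>0$ and let $L_j$ support $F_j$ at $t\xi$. Along a subsequence, $L_j$ converges to a function $L$ that supports $F$ at $t\xi$. By the second part of \eqref{eq:concave},
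$$2\kappa K(1+T_j)\ge\int_B\psi\,L_j(\eps(u_j))\dd x\ge T_j\,\alpha_j:\int_B\psi\,\eps(w_j)\dd x+\gamma_j\int_B\psi\dd x .$$
Hence $\alpha:\xi\le2\kappa K$. By the first part of \eqref{eq:concave},
$$T_j^2\,\|\beta_j^{1/2}\omega(w_j)\|_{L^2}^2=\int_BL_j(\eps(u_j))\dd x-\gamma_j|B|\le CT_j .$$
Hence $\beta^{1/2}(\zeta\times a)=0$, and $\beta:\cof\xi=0$ by \eqref{eq:cof}. We obtain
$$F(t\xi)=L(t\xi)=t\,\alpha:\xi+L(0)\le2\kappa Kt+F(0)$$
for every $t>0$. This contradicts \eqref{eq:growth}.
\end{proof}

\subsection{Absence of cracks in the limit}

We first treat the situation that arises after blow-up at a point of singular strain.

\begin{Lemma}\label{lem:rigid}
Let $H_k\ge0$ be symmetric polyconvex with $H_k\to H$ pointwise, where $c_0|\eps|^p\le H(\eps)\le C_0|\eps|^p$. Let $w_k\in H^1(\Omega,\R^3)$ be bounded in $BD(\Omega)$, with
$$w_k\to z\ \text{ in }L^1,\qquad\int_\Omega H_k(\eps(w_k))\dd x\to0 .$$
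If $Ez=\xi\tau$ for a constant matrix $\xi$ with $|\xi|=1$ and a measure $\tau\ge0$, then $\tau=0$.
\end{Lemma}
\begin{proof}
By Thm.~\ref{thm:lsc}, $\tau$ is singular. Suppose that $\tau\ne0$.

\emph{Step 1: rescaling.} Apply Lemma~\ref{lem:atoms} to $w_k-z$, with a measure $\lambda$ that also dominates $\tau$. By (B2) there is a point $x$ at which the conclusion of that lemma holds and $\tau(Q_r(x))/\lambda(Q_r(x))$ has a positive limit. By (B4) there is $t>0$ such that $\tau(Q_{r/2}(x))\ge8t\,\lambda(Q_r(x))$ for arbitrarily small $r$. Given $\eta>0$, take a sufficiently small $r$ of this kind, put $\theta=\theta(x,r)$, and replace $w_k$, $z$, $H_k$ by $w_k^{x,r}/\theta$, $z^{x,r}/\theta$, $\theta^{-p}H_k(\theta\,\cdot)$. The hypotheses then hold on $Q_2$ with the same $c_0$, $C_0$, $\xi$, and in addition
$$\tau(Q_{1/2})\ge8t,\qquad\limsup_{k\to\infty}N(w_k-z)<\eta .$$
Let $L_k$ support $H_k$ at $t\xi$. Along a subsequence, $L_k$ converges to a function $L$ that supports $H$ at $t\xi$. The number $t$ and, by Lemma~\ref{lem:support}, a bound for $|\beta|$ are independent of $\eta$.

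\emph{Step 2: $\beta:\cof\xi=0$.} Apply Lemma~\ref{lem:cutoff} with $\delta=\frac14$ to $w_k$. The quantities $N(w_k)$ and $\|\eps(w_k)\|_{L^1}$ are bounded, and $\psi L_k\le H_k$. So $\beta_k^{1/2}\omega(w_k)$ is bounded in $L^2(Q_{3/4})$, and $\nu\cdot\omega(z)\in L^2(Q_{3/4})$ for every $\nu$ in the range of $\beta$.

If $\beta:\cof\xi\ne0$, one such $\nu$ has $\nu\cdot\cof\xi\,\nu\ne0$. The Saint-Venant equations and the identities $\partial_l\omega(z)=\curl(Ez\,e_l)$ give
$$\curl\curl(\tau\xi)=0,\qquad\nabla\bigl(\nu\cdot\curl(\tau\xi e_l)\bigr)=\nabla\partial_l\bigl(\nu\cdot\omega(z)\bigr),\quad l=1,2,3 .$$
This is a second order system with constant coefficients for the scalar $\tau$, with right-hand side in $H^{-2}$. Suppose that its symbol vanishes at a real $\zeta\ne0$. The first equation then gives $\xi=a\odot\zeta$ for some $a$, and the second gives $\nu\cdot(\zeta\times a)=0$. By \eqref{eq:cof} this contradicts the choice of $\nu$. The system is therefore elliptic, and $\tau\in L^2_{\mathrm{loc}}(Q_{3/4})$. This is impossible, because $\tau$ is singular and $\tau(Q_{1/2})>0$.

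\emph{Step 3: conclusion.} By Step 2, the function $\ell(s)=L(s\xi)$ is affine. It satisfies $\ell(0)\le0$ and $\ell(t)\ge c_0t^p$, so it is increasing. By \eqref{eq:slices}, $e_i\times z$ is an integrable function of $x_i$ with values in $L^2$ of the slice. Mollification converges in this mixed norm, so some mollification $\bar z$ of $z$ satisfies $N(z-\bar z)<\eta$. Its strain is $\xi\bar\tau$ with $\bar\tau$ smooth.

Let $\psi_k$ be the cut-off of Lemma~\ref{lem:cutoff} for $v_k=w_k-\bar z$ and $\delta=\frac14$. We may assume that $\psi_k\to\psi$ uniformly. By \eqref{eq:taylor},
$$\int_QH_k(\eps(w_k))\dd y\ge\int_Q\psi_k\bigl(L_k(\xi\bar\tau)+DL_k(\xi\bar\tau):\eps(v_k)\bigr)\dd y-C|\beta_k|N(v_k)^4 .$$
The strains $\eps(v_k)$ converge weakly$^*$ to $\xi(\tau-\bar\tau\dd y)$, and $DL(\xi\bar\tau):\xi=\ell'$ is constant. With $m=\int_Q\psi\dd y\in[1,8]$ we find in the limit
$$C\eta^4\ \ge\ m\,\ell(0)+\ell'\int_Q\psi\dd\tau\ =\ m\,\ell\Bigl(\frac1m\int_Q\psi\dd\tau\Bigr)\ \ge\ \ell(t)\ \ge\ c_0t^p .$$
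Since $C$ and $t$ do not depend on $\eta$, this is false for small $\eta$.
\end{proof}

\begin{Proposition}\label{prop:cracks}
In case (b) of Thm.~\ref{thm:lsc}, assume \eqref{eq:growth} and $\sup_j\int_\Omega F_j(\eps(u_j))\dd x<\infty$. Then $E^su=0$.
\end{Proposition}
\begin{proof}
Pass to a subsequence along which $\bigl(|\eps(u_j)|+F_j(\eps(u_j))\bigr)\dd x$ converges weakly$^*$ to a measure $\mu$. If $E^su\ne0$, differentiation of measures provides a point $x$ such that
$$\theta_r:=r^{-3}|Eu|(Q_r(x))\to\infty,\qquad\mu(Q_r(x))\le C|Eu|(Q_r(x))\ \text{ for small }r,$$
and such that $x$ is a Lebesgue point of $\mathrm dEu/\mathrm d|Eu|$ with respect to $|Eu|$, with value $\xi$, $|\xi|=1$. Take radii $r_k\to0$ as in (B4) for $|Eu|$ and write $\theta_k=\theta_{r_k}$. By (B1) there are infinitesimal rigid motions $R_k$ such that, along a subsequence, $u^{x,r_k}/\theta_k-R_k\to z$ in $L^1(Q)$. Here $Ez=\xi\tau$ with $\tau\ge0$ and $\tau(Q_{1/2})\ge\frac19$.

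Choose $j=j(k)$ so large that $\|(u_j-u)^{x,r_k}\|_{L^1(Q)}\le1$, that $|F_j-F|\le1$ on $\{|\eps|\le k\theta_k\}$, and that
$$\int_{Q_{r_k}(x)}|\eps(u_j)|+F_j(\eps(u_j))\dd y\le2C\theta_kr_k^3 .$$
Set $w_k=u_j^{x,r_k}/\theta_k-R_k$ and $H_k=\theta_k^{-p}F_j(\theta_k\,\cdot)$. Then $w_k$ is bounded in $BD(Q)$ and converges to $z$ in $L^1(Q)$, and
$$\int_QH_k(\eps(w_k))\dd y\le2C\theta_k^{1-p}\to0 .$$
By \eqref{eq:growth} and Lemma~\ref{lem:support}(ii), a subsequence of $H_k$ converges to a function $H$ with $c_0|\eps|^p\le H\le C_0|\eps|^p$. Lemma~\ref{lem:rigid} gives $\tau=0$, a contradiction.
\end{proof}

\subsection{Convergence of minimizers}

Let $\Omega$ be a Lipschitz domain, $g\in W^{1,\infty}(\Omega,\R^3)$ and $f\in L^\infty(\Omega,\R^3)$. We compare
\begin{align*}
\mathbb E_j[u]&=\int_\Omega F_j(\eps(u))-f\cdot u\dd x\qquad\text{on }g+H^1_0(\Omega,\R^3),\\
\mathbb E[u]&=\int_\Omega F(\eps(u))-f\cdot u\dd x\qquad\ \text{on }g+W^{1,p}_0(\Omega,\R^3).
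\end{align*}
The direct method does not provide minimizers of $\mathbb E_j$, so we work with almost minimizers.

\begin{Theorem}[Convergence of boundary value problems]\label{thm:bvp}
Let $F_j$ be symmetric polyconvex, for instance SPCNNs, and let $F_j\to F$ pointwise, where $F$ satisfies \eqref{eq:growth}. Assume that
\begin{equation}\label{eq:floor}
F_j(\eps)\ge c|\eps|-C\qquad\text{with $c>0$ and $C$ independent of $j$.}
\end{equation}
Then $\inf\mathbb E_j\to\min\mathbb E$ for all $f$ and $g$. Every sequence with $\mathbb E_j[u_j]-\inf\mathbb E_j\to0$ is precompact in $L^1$, and its limit points minimize $\mathbb E$.
\end{Theorem}
\begin{proof}
Adding a constant, we may assume $F_j\ge c|\eps|$. By Lemma~\ref{lem:support}(ii) the convergence $F_j\to F$ is locally uniform, so $\mathbb E_j[u]\to\mathbb E[u]$ for $u\in g+C_c^\infty$. Such fields are dense and $\mathbb E$ is continuous in $W^{1,p}$. Hence
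$$\limsup_{j\to\infty}\ \inf\mathbb E_j\le\inf\mathbb E .$$

Conversely, let $\mathbb E_j[u_j]$ be bounded above along some subsequence. Extend $g$ to a Lipschitz field with compact support in a ball $B\supset\overline\Omega$, and extend $u_j$ by $g$. The added energies $\int_{B\setminus\Omega}F_j(\eps(g))\dd x$ are bounded. By Lemma~\ref{lem:load}, $u_j$ is bounded in $L^1(B)$. So $\int_BF_j(\eps(u_j))\dd x$ is bounded, and $u_j$ is bounded in $BD(B)$. A subsequence converges in $L^1(B)$ to a field $u$ with $u=g$ outside $\Omega$.

Prop.~\ref{prop:cracks} on $B$ gives $E^su=0$, in particular on $\partial\Omega$. Thm.~\ref{thm:lsc} and \eqref{eq:growth} give $\eps(u)\in L^p(B)$. By Korn's inequality $u\in W^{1,p}(B,\R^3)$, and thus $u\in g+W_0^{1,p}(\Omega,\R^3)$. Finally, Thm.~\ref{thm:lsc} on $\Omega$ yields
$$\mathbb E[u]\le\liminf_{j\to\infty}\mathbb E_j[u_j].$$
This shows first that $\inf\mathbb E_j$ is bounded below for large $j$. Applied to almost minimizers and combined with the upper bound, it proves all assertions.
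\end{proof}

\begin{Remark}
Condition \eqref{eq:floor} can be built into the architecture. If SPCNNs $\mathcal F_j$ converge to $F$ and $F\ge c\max_{i,k}|\eps_{ik}|-C$, then $\max\{\mathcal F_j,\,c\max_{i,k}|\eps_{ik}|-C\}$ is an SPCNN with twelve additional maximum neurons, and it still converges to $F$. The slope $c$ need not be related to the load. Together with the universality theorem of \cite{Gam}, we obtain for each symmetric polyconvex $F$ with \eqref{eq:growth} one sequence of networks that approximates all the boundary value problems above. This includes the symmetric polyconvex envelope of any energy with \eqref{eq:growth}.
\end{Remark}

\begin{Remark}
The networks in Thm.~\ref{thm:bvp} need not inherit the coercivity of $F$, even asymptotically. If $G_j$ are convex Lipschitz functions converging to $|\eps|^2$, then
$$F_j(\eps)=\max\bigl\{|\eps|-1,\ G_j(\eps)-j^{-1}\tr\cof\eps\bigr\}$$
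satisfies the hypotheses, although each $F_j$ equals $|\eps|-1$ at all large hydrostatic strains. We do not know whether \eqref{eq:floor} can be omitted, and our proof gives no rate of convergence.
\end{Remark}

\end{document}
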